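# Derivative-Free Minimization of Sums of Small Hidden Convex Elements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A randomized derivative-free method is presented for minimizing a sum of convex, possibly nondifferentiable, element functions when only the value of the sum can be observed. Suppose that the sum is 1-Lipschitz on $\mathbb R^n$, that it has a minimizer in the unit ball, and that each element depends on at most $k$ variables, with $k$ fixed. Then $n^{3/2}(n/\varepsilon)^{o(1)}$ function values suffice to come within $\varepsilon$ of the minimum. The number of elements is arbitrary, and the sparsity pattern need not be known. For $\varepsilon$ inverse polynomial in $n$ the bound is $n^{3/2+o(1)}$, whereas general convex functions need nearly $n^2$ values at high accuracy. The method uses an average curvature matrix to shape the distribution of its sample points.**

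***Keywords*—Derivative-Free Optimization, Partial Separability, Average Curvature, Nonsmooth Convex Optimization, Oracle Complexity.**

## I. INTRODUCTION

When an objective function is computed by a simulation, the cost of optimizing it is measured in function values. The function may be nondifferentiable, but something is often known about its structure. We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{U\in\mathcal U} f_U(P_Ux), \tag{1}$$

where $P_U$ is the orthogonal projection onto the subspace $U$. Such a function is partially separable in the sense of Griewank and Toint [7]. We assume the following.

- **(A1)** $\mathcal U$ is a known list of $M$ subspaces of dimension at most $k$. Each element $f_U$ is convex and finite on $U$, and may be zero.
- **(A2)** $f$ is 1-Lipschitz on $\mathbb R^n$ and has a minimizer of norm at most 1. Other constants are handled by scaling.
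- **(A3)** The only available information is the exact value $f(x)$, at any chosen $x\in\mathbb R^n$.

If each element depends on at most $k$ unknown coordinates, we let $\mathcal U$ consist of all $\binom nk$ coordinate subspaces of dimension $k$.

Structure is easier to exploit when the elements can be evaluated individually, as in the pattern search of Price and Toint [14]. For convex elements, Dong et al. [5] need $O(s\log(s/\varepsilon))$ element subgradients, where $s$ is the sum of the element dimensions. Frimannslund and Steihaug [6] set out to exploit partial separability when the elements are unavailable and possibly nondifferentiable. They recover a sparse matrix of average curvature from values of the sum, and use it to rotate the search directions. The second-order convergence conjectured there is treated in [1], and unknown sparsity patterns of smooth functions are treated in [2]. These works leave open whether the structure of a nonsmooth function with hidden elements lowers the worst-case cost of minimizing it.

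Without structure the cost is known. A convex Lipschitz function on the unit ball can be minimized to accuracy $\varepsilon$ with $O(n/\varepsilon^2)$ values [17], or with $n^2$ values up to logarithmic factors [15], [12]. At accuracy of order $n^{-1/2}$, $\Omega(n^2/\log n)$ values are necessary, both for deterministic methods [10] and for randomized ones [19]. To our knowledge, these general upper bounds have also been the best available under (A1)–(A3).

In this paper we show that, under (A1)–(A3) and for $0<\varepsilon\le1/2$, a randomized method reaches accuracy $\varepsilon$ with

$$n^{3/2}\exp\Big(O\big(\sqrt{L\log L}+k\log L\big)\Big)\ \text{ function values},\qquad L=k+\log\frac{8nM}{\varepsilon}. \tag{2}$$

For fixed $k$, polynomial $M$ and inverse polynomial $\varepsilon$, this is $n^{3/2+o(1)}$. The elements may interact densely. If every pair of variables has its own element, the whole run uses asymptotically fewer values than there are entries in one curvature matrix.

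The method follows the central path of a smoothed objective with a log-determinant barrier. Convexity of this objective is familiar from variational inference [3], and adapting a Gaussian sampling distribution to curvature is used in bandit optimization [11]. We also borrow random finite differences [13], path following with a potential function for the residual [4], and the feedback of the method of centers [16]. The main new ingredient is a dimension-free bound on the variance of a directional derivative of a sum of small convex elements. Combined with heavy-tailed smoothing, it lets us take each of roughly $\sqrt n$ steps with roughly $n$ function values.

The paper is organized as follows. Section II defines the average curvature, Section III proves the variance bound, and Section IV shows how to compute curvature information from function values. The method is given in Section V and analyzed in Section VI. Section VII contains concluding remarks.

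## II. AVERAGE CURVATURE AT ALL SCALES

### A. Notation

With $L$ as in (2), let

$$q=20+\big\lceil\sqrt{L/\log L}\,\big\rceil,\qquad \nu=q+k,\qquad r=2\lceil L\rceil .$$

Then $\nu=O(L)$ and $(n+1)^{1/r}\le2$.

We write $a\lesssim b$ if $a\le L^{O(\nu)}b$, and $a\asymp b$ if this holds in both directions. For symmetric matrices the semidefinite order is meant. A term whose Euclidean or Frobenius norm is $\lesssim t$ is written $\mathcal O(t)$. We put

$$K=L^{c_0\nu},$$

where the absolute constant $c_0$ is so large that $K$ exceeds any required fixed power of the implied constants. Thus

$$\log K=O\big(\sqrt{L\log L}+k\log L\big),\qquad K^{q-20}\ge e^L. \tag{3}$$

The norm $\|\cdot\|$ of a matrix is the spectral norm, and $\langle x\rangle=1+\|x\|$. The letters $z,z',z_1$ denote independent standard Gaussian vectors.

### B. Local functions

Let $f_\varepsilon(x)=f(x)+\frac\varepsilon2\|x\|^2$ and let $x^\circ$ be its minimizer, so that $\|x^\circ\|\le1/\varepsilon$. By (A2), it suffices to minimize $f_\varepsilon$ to accuracy $\varepsilon/2$. The method works with *local functions*

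$$h(x)=\beta f_\varepsilon(m+Bx),\qquad \beta>0,\quad B\text{ invertible}.$$

Such a function is the sum of a known quadratic and a convex function with Lipschitz constant $\Gamma=\beta\|B\|$.

It is also a sum of convex elements on the known subspaces $B^TU$, where $U$ belongs to $\mathcal U$ or is a coordinate axis. There are at most $M+n\le e^L$ of these. We again call them $U$, and we call the elements $h_U$. The elements have at most quadratic growth, since each equals $h$ minus a convex function.

The Hessian of a nonsmooth element is a positive semidefinite matrix-valued measure, and its expectation means its integral against a density. In proving identities and inequalities for such expectations we may assume that the elements are smooth. The general case follows by convolving them with a narrow Gaussian and passing to the limit.

### C. The curvature matrices

Let $\zeta=\lambda z$, where $\lambda$ is independent of $z$ and has density $q\lambda^{-q-1}$ on $[1,\infty)$. Define

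$$g=\mathbb E\nabla h(\zeta),\qquad H=\mathbb E\nabla^2h(\zeta),\qquad W=\mathbb E[\nabla h(\zeta)\zeta^T]=\mathbb E[\lambda^2\nabla^2h(\zeta)].$$

The last equality is Gaussian integration by parts. Clearly $H\preceq W$. The contributions of $h_U$ to these matrices are denoted $H_U$ and $W_U$.

For a pair $d=(v,D)\in\mathbb R^n\times\mathbb R^{n\times n}$, let $\|d\|^2=\|v\|^2+\|D\|_F^2$ and

$$h_d(x)=h\big(v+(I+D)x\big),\qquad G(d)=\mathbb E h_d(\zeta),\qquad \nabla G(d)=\big(g(d),J(d)\big).$$

The function $G$ is convex, and $\nabla G(0)=(g,W)$.

*Lemma 1:* Suppose $W\lesssim I$ and $\|d\|\le1/4$. Then the matrix $W$ belonging to $h_d$ is also $\lesssim I$, and

$$\|\nabla G(d)-\nabla G(0)\|\lesssim\|d\|,\qquad v^THv\lesssim\langle d,\nabla G(d)-\nabla G(0)\rangle+\|D\|_F^2. \tag{4}$$

*Proof.* Let $j=\dim U$, let $\phi$ be the standard Gaussian density on $U$, and let $a\in\{0,2\}$. Then

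$$\int_1^\infty q\lambda^{a-q-1-j}\phi(x/\lambda)\,d\lambda\asymp\langle x\rangle^{a-q-j}.$$

For the lower bound, restrict $\lambda$ to $[\langle x\rangle,2\langle x\rangle]$. For the upper bound, use $\phi(y)\lesssim\langle y\rangle^{-q-j-1}$.

Put $X=v+(I+D)\zeta$. The law of $P_UX$ is obtained from that of $P_U\zeta$ by a shift of length at most $1/4$ and a linear map with singular values in $[3/4,5/4]$. Hence

$$\mathbb E[\lambda^a\nabla^2h_U(X)]\asymp\int_U\langle x\rangle^{a-q-j}\,\nabla^2h_U(x)\,dx. \tag{5}$$

The right-hand side does not depend on $d$. This proves the first assertion, and shows that $\mathbb E\nabla^2h(X)\asymp H$.

Next let $F$ be any matrix, and condition on $\lambda$ and $P_U\zeta$. The remaining part of $\zeta$ is a centered Gaussian, so by (5),

$$\mathbb E\big[(F\zeta)^T\nabla^2h_U(\zeta)F\zeta\big]\le\mathbb E\big[(\|P_U\zeta\|^2+\lambda^2)\operatorname{tr}(F^T\nabla^2h_U(\zeta)F)\big]\lesssim\operatorname{tr}(F^TW_UF).$$

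The sum over $U$ is $\lesssim\|F\|_F^2$. Applying this to $h_d$ with $F=(I+D)^{-1}D'$ gives

$$\mathbb E\big[(D'\zeta)^T\nabla^2h(X)D'\zeta\big]\lesssim\|D'\|_F^2 .$$

The second derivative of $G$ at $d$ in the direction $(v',D')$ is

$$\mathbb E\big[(v'+D'\zeta)^T\nabla^2h(X)(v'+D'\zeta)\big].$$

It is therefore $\lesssim\|v'\|^2+\|D'\|_F^2$. It is also at least $\frac12v'^T\mathbb E\nabla^2h(X)v'-\mathcal O(\|D'\|_F^2)$. Integration along the segment from $0$ to $d$ gives (4). □

## III. THE VARIANCE OF A DIRECTIONAL DERIVATIVE

A bound on average curvature need not control the variance of a directional derivative of a general convex function independently of the dimension. For sums of small convex elements it does, up to our implied constants, however many elements there are and however they overlap.

*Lemma 2:* Let $\psi=\sum_U\psi_U$ be a sum of convex elements of at most quadratic growth, on subspaces of dimension at most $k$. Suppose there are matrices $C_U\succeq0$, with range in $U$, such that

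$$\int_U\langle x\rangle^{-\nu}\nabla^2\psi_U(x)\,dx\preceq C_U,\qquad \sum_UC_U\preceq aI.$$

Then $\mathbb E\nabla^2\psi(z)\lesssim aI$, and for every $u$,

$$\operatorname{Var}\langle u,\nabla\psi(z)\rangle\lesssim a^2\|u\|^2 .$$

*Proof.* The first assertion follows from $\phi(x)\lesssim\langle x\rangle^{-\nu}$.

Expand $\langle u,\nabla\psi(z)\rangle$ in Hermite polynomials. The part of degree one has variance $\|\mathbb E\nabla^2\psi(z)u\|^2\lesssim a^2\|u\|^2$. The part of degree at least two is $\sum_U\varphi_U$, where $\varphi_U$ comes from $\psi_U$.

Fix two subspaces $U,T$. Choose orthonormal bases $(e_l)$ of $U$ and $(e'_l)$ of $T$ with $\langle e_l,e'_{l'}\rangle=\theta_l\delta_{ll'}$ and $\theta_1\ge\theta_2\ge\dots\ge0$. Unmatched basis vectors have $\theta_l=0$. Let $c_\alpha$ and $c'_\alpha$ be the coefficients of $\varphi_U$ and $\varphi_T$ in the corresponding orthonormal Hermite bases. Then

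$$\mathbb E\varphi_U\varphi_T=\sum_{|\alpha|\ge2}\theta^\alpha c_\alpha c'_\alpha .$$

We claim that

$$\sum_{|\alpha|\ge2}\theta^\alpha c_\alpha^2\lesssim(u^TC_Uu)\operatorname{tr}(C_UP_T). \tag{6}$$

Given (6) and its counterpart for $T$, the Cauchy–Schwarz inequality and $2\sqrt{xy}\le x+y$ yield

$$|\mathbb E\varphi_U\varphi_T|\lesssim(u^TC_Uu)\operatorname{tr}(C_TP_U)+(u^TC_Tu)\operatorname{tr}(C_UP_T).$$

Since $\sum_T\operatorname{tr}(C_TP_U)\le ak$, the sum over all pairs is $\lesssim a^2\|u\|^2$, as required.

To prove (6), work in $U$ with the basis $(e_l)$ and write $C=C_U$. Then $\operatorname{tr}(CP_T)=\sum_l\theta_l^2C_{ll}$. For $s\in[0,1)^{\dim U}$ define

$$Q_s(x)=\mathbb E\,\nabla^2\psi_U\big(\sqrt s\,x+\sqrt{1-s}\,z'\big),$$

where the operations are coordinatewise. Let $c_\alpha$ now denote all the Hermite coefficients of $\langle u,\nabla\psi_U\rangle$, and let $1_l$ be the $l$th unit multi-index. Mehler's formula and $Q_s\succeq0$ give

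$$\sum_\alpha\alpha_l\,s^{\alpha-1_l}c_\alpha^2=\mathbb E\big(e_l^TQ_s(z)u\big)^2\le\mathbb E\big[Q_s(z)_{ll}\;u^TQ_s(z)u\big].$$

The vector $y=\sqrt s\,z+\sqrt{1-s}\,z'$ is standard Gaussian, and $\mathbb E[\langle z\rangle^{2\nu+2}\mid y]\lesssim\langle y\rangle^{2\nu+2}$. Hence $\mathbb E[\langle z\rangle^{2\nu+2}Q_s(z)]\lesssim C$. Consequently,

$$Q_s(x)_{ll}\lesssim b\,\langle x\rangle^{2\nu+2}\ \text{ for all }x\quad\Longrightarrow\quad\sum_\alpha\alpha_l\,s^{\alpha-1_l}c_\alpha^2\lesssim b\,u^TCu. \tag{7}$$

Let $\mathcal I=\{l:\theta_l>1/2\}$. We split the multi-indices into two classes.

*Multi-indices that vanish on $\mathcal I$.* Take all $s_l=1/2$. The density of $(x+z')/\sqrt2$ at $y$ is $\lesssim\langle x\rangle^\nu\langle y\rangle^{-\nu}$. So $Q_s(x)\lesssim\langle x\rangle^\nu C$, and (7) holds with $b=C_{ll}$.

If $|\alpha|\ge2$ and $l$ is the first index with $\alpha_l>0$, then

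$$\theta^\alpha\le\theta_l^2\,2^{2-|\alpha|}\le2\theta_l^2\,\alpha_l\,s^{\alpha-1_l}.$$

These multi-indices therefore contribute $\lesssim u^TCu\sum_l\theta_l^2C_{ll}$.

*Multi-indices that do not vanish on $\mathcal I$.* Take $s_l=t$ on $\mathcal I$ and $s_l=1/2$ elsewhere. Put $\tau=\sum_{l\in\mathcal I}C_{ll}$. Fix $x$, and consider the convex function of $y\in\mathbb R^{\mathcal I}$ given by

$$\chi(y)=\mathbb E\,\psi_U\big(y,(x_{\mathcal I^c}+z')/\sqrt2\big).$$

The same density estimate shows that its Laplacian satisfies

$$\int\langle y\rangle^{-\nu}\Delta\chi(y)\,dy\lesssim\langle x\rangle^\nu\tau .$$

Subtract the tangent plane at $0$, so that $\chi\ge\chi(0)=0$. For $R\ge1$, convexity and integration by parts give

$$\mathbb E\chi(Rz)\le\mathbb E\langle Rz,\nabla\chi(Rz)\rangle=R^2\,\mathbb E\Delta\chi(Rz)\lesssim R^{\nu+2}\langle x\rangle^\nu\tau .$$

The value $\chi(y)$ is at most the mean of $\chi$ over the ball with center $y$ and radius $R=\langle y\rangle$. That mean is $\lesssim\mathbb E\chi(Rz)$. Since $\chi$ is convex and nonnegative,

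$$\|\nabla\chi(y)\|\le\max_{\|e\|=1}\chi(y+e)\lesssim\langle y\rangle^{\nu+2}\langle x\rangle^\nu\tau .$$

For $l\in\mathcal I$, one more integration by parts gives

$$Q_s(x)_{ll}=\frac{\mathbb E\big[z_l\,\partial_l\chi(\sqrt t\,x_{\mathcal I}+\sqrt{1-t}\,z)\big]}{\sqrt{1-t}}\lesssim\frac{\tau\,\langle x\rangle^{2\nu+2}}{\sqrt{1-t}} .$$

Thus (7) holds with $b=\tau/\sqrt{1-t}$. Sum over $l\in\mathcal I$ and integrate over $t\in(0,1)$. The result is

$$\sum_{\alpha_{\mathcal I}\ne0}2^{-|\alpha_{\mathcal I^c}|}c_\alpha^2\lesssim\tau\,u^TCu .$$

Finally, $\theta^\alpha\le2^{-|\alpha_{\mathcal I^c}|}$ and $\tau\le4\sum_l\theta_l^2C_{ll}$. This proves (6). □

*Corollary 3:* Suppose $W\lesssim I$. Let $\lambda\ge1$, $\lambda/\sqrt2\le\sigma\le\lambda$ and $c\in\mathbb R^n$, and put $w=1+\max_U\|P_Uc\|/\lambda$. Then

$$\|\mathbb E\nabla^2h(c+\sigma z)\|\lesssim\lambda^{q-2}w^\nu,\qquad \operatorname{Var}\langle u,\nabla h(c+\sigma z)\rangle\lesssim\lambda^{2q-2}w^{2\nu}\|u\|^2 .$$

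*Proof.* Let $\psi(x)=h(c+\sigma x)$. For $x\in U$ we have $\langle P_Uc+\sigma x\rangle\le\lambda w\langle x\rangle$. A change of variables and (5) give

$$\int_U\langle x\rangle^{-\nu}\nabla^2\psi_U(x)\,dx\lesssim\lambda^qw^\nu W_U .$$

Apply Lemma 2 with $a\lesssim\lambda^qw^\nu$. □

We shall use this with $c=\sigma z_1$. There are at most $e^L$ subspaces, so Gaussian concentration shows that all moments of $w$ of order $O(\nu)$ are $\lesssim1$.

## IV. COMPUTING CURVATURE INFORMATION

Let $\pi=n^{-2}K^{-c_1}$, where $c_1$ is a large absolute constant. An estimate $\hat a$ of a vector $a$ is *$\theta$-accurate* if, for every fixed $y$,

$$|\langle y,\hat a-a\rangle|\le\theta\|y\|$$

except with probability $\pi$. Every estimate uses fresh samples, and "fixed" means determined before those samples are drawn. Applying the definition to the rows of a fixed $n\times n$ matrix $F$ gives

$$\|F(\hat a-a)\|\le\theta\|F\|_F \tag{8}$$

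except with probability $n\pi$.

The analysis of a whole run invokes $n^{3/2}K^{O(1)}$ events, each of failure probability at most $\pi$. We choose $c_1$ so that all of them hold with probability at least $1-1/K$, and argue on that event. The standard concentration inequalities used below can be found in [18].

*Lemma 4:* Let $R$ be a random number with $\mathbb ER^2\le s^2$. Let $\xi$ be a random vector, possibly dependent on $R$, with $\Pr(|\langle y,\xi\rangle|>t)\le2e^{-t^2/8}$ for all unit vectors $y$. Draw $N$ independent copies of $(R,\xi)$, clip each $R$ to $[-s\sqrt N,s\sqrt N]$, and average the products $R\xi$. The result is an $O(sN^{-1/2}\log^{3/2}(N/\pi))$-accurate estimate of $\mathbb E[R\xi]$.

*Proof.* Fix a unit vector $y$. Choose $a=O(\sqrt{\log(N/\pi)})$ such that

$$\Pr(|\langle y,\xi\rangle|>a)\le\frac{\pi}{2N},\qquad \mathbb E\big[\langle y,\xi\rangle^2;\,|\langle y,\xi\rangle|>a\big]\le\frac1N .$$

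Discarding the terms with $|\langle y,\xi\rangle|>a$ changes nothing, except with probability $\pi/2$. Clipping and discarding together change the mean by at most $(a+1)s/\sqrt N$. The resulting terms are bounded by $as\sqrt N$ and have variance at most $a^2s^2$. Bernstein's inequality completes the proof. □

Define the truncated curvature matrix

$$W^\circ=\mathbb E\big[\lambda^2\nabla^2h(\zeta);\,\lambda\le K\big].$$

*Lemma 5:* Suppose $W\preceq2I$ and $\|g\|^2\le nK^{O(1)}$. Let $\delta$ be a fixed negative power of $K$. Each of the following can be computed from $nK^{O(1)}$ function values:

(a) a $\delta$-accurate estimate of $g$;

(b) a $(\delta/\sqrt n)$-accurate estimate of $g(d)-g$, for given $d$ with $\|d\|\le1/4$;

(c) a $(\delta\|u_0\|/\sqrt n)$-accurate estimate of $W^\circ u_0$, for given $u_0$.

*Proof.* Assume first that directional derivatives are available. In this proof, draw $\lambda$ from the density $\lambda^{-2}$ on $[1,\infty)$, and use the importance weight $\omega=q\lambda^{1-q}$. Put $\sigma=\lambda/\sqrt2$ and $c=\sigma z_1$.

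For a vector $u$ that may depend on $\lambda$ and $z_1$, let

$$R=\frac\omega\sigma\big\langle u,\nabla h(c+\sigma z)-\nabla h(c+\sigma z')\big\rangle. \tag{9}$$

Integration by parts and Corollary 3 give

$$\mathbb E[Rz\mid\lambda,z_1]=\omega\,\mathbb E_z\nabla^2h(c+\sigma z)\,u,\qquad \mathbb E[R^2\mid\lambda,z_1]\lesssim\lambda^{-2}w^{2\nu}\|u\|^2 .$$

For (c), take $u=\lambda^2\mathbf 1_{\lambda\le K}\,u_0$. Then $\mathbb E[Rz]=W^\circ u_0$ and $\mathbb ER^2\lesssim K^2\|u_0\|^2$.

For (b), first take $u=v+2\sigma Dz_1$. Since $\mathbb E[2z_1\mid z_1+z]=z_1+z$, we get

$$\mathbb E[Rz]=\mathbb E[\nabla^2h(\zeta)(v+D\zeta)],\qquad \mathbb ER^2\lesssim\|d\|^2 .$$

The first expression is the derivative of $g(\cdot)$ at $0$ along $d$. To integrate this derivative, draw $t$ uniformly from $[0,1]$ and put $F=(I+tD)^{-1}$. Apply the construction to $h_{td}$ with the direction $(Fv,FD)$, as Lemma 1 permits, and take $\xi=F^Tz$. Then $\mathbb E[R\xi]=g(d)-g$ and $\mathbb ER^2\lesssim1$.

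For (a), take $R=\omega\langle z,\nabla h(\lambda z')\rangle$, so that $\mathbb E[Rz]=g$. Let $g_\lambda=\mathbb E_z\nabla h(\lambda z)$. By symmetry and Corollary 3,

$$\Big\|\frac{dg_\lambda}{d\lambda}\Big\|=\sqrt2\,\big\|\mathbb E_{z_1,z}[\nabla^2h(c+\sigma z)z_1]\big\|\lesssim\lambda^{q-2}\sqrt n .$$

Hence $\|g_\lambda-g_1\|\lesssim\lambda^{q-1}\sqrt n$. Averaging against $q\lambda^{-q-1}$ gives $\|g-g_1\|\lesssim\sqrt n$. Corollary 3 also bounds the trace of the covariance of $\nabla h(\lambda z')$ by $\mathcal O(n\lambda^{2q-2})$. Therefore $\mathbb ER^2\lesssim n+\|g\|^2$.

In each case Lemma 4 applies with $N=nK^{O(1)}$.

It remains to replace derivatives by differences. The quadratic part of $h$ is known. Let $h_1$ be its $\Gamma$-Lipschitz part and $e$ a unit vector. Convexity gives, almost everywhere,

$$0\le\frac{h_1(X+te)-h_1(X)}t-\partial_eh_1(X)\le\partial_eh_1(X+te)-\partial_eh_1(X)\le2\Gamma .$$

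In every use above, $X$ is conditionally Gaussian given the direction, with covariance at least $I/2$. The laws of $X$ and $X+te$ thus differ by $O(t)$ in total variation. The error has mean $O(\Gamma t)$ and second moment $O(\Gamma^2t)$. The same holds for $h_{td}$, with Lipschitz constant $2\Gamma$.

Since $\Gamma$ is known, we can choose the difference step so small that $R$ changes by at most $s/\sqrt N$ in $L^2$, with $s$ as in Lemma 4. This affects only the constant in that lemma. Each sample uses at most four function values. □

Formula (9) thus becomes a four-point difference, like the average curvature formula of [6].

We next recover the whole matrix from a few products. Recovering a matrix in a known cone from products is the matrix-dictionary problem of Jambulapati et al. [9]. Our products are inexact, so we give a direct proof, using a noisy power iteration in the spirit of [8].

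*Lemma 6:* Under the assumptions of Lemma 5, let $\alpha$ be a fixed negative power of $K$. A symmetric matrix $X$ with $\|X-W^\circ\|\le\alpha$ can be computed from $nK^{O(1)}$ function values.

*Proof.* The matrix $W^\circ$ belongs to the known compact convex set

$$\mathcal W=\Big\{\sum_UX_U:\ X_U\succeq0,\ \operatorname{range}X_U\subseteq U,\ \sum_UX_U\preceq2I\Big\}.$$

Start with $X=0$. Write $E=W^\circ-X$ and $s=(\operatorname{tr}E^r)^{1/r}$. Thus $\|E\|\le s\le4$.

One step proceeds as follows. Draw $u_0=z$ and compute $u_{l+1}=Eu_l+\xi_l$ for $l<r/2$ by Lemma 5(c), where $\xi_l$ is the estimation error. Let $\hat Y$ be the average of $u_{r/2}u_{r/2-1}^T$ over $N_0$ independent repetitions. We claim that, for suitable $N_0$ and $1/\delta$ of size $K^{O(1)}$,

$$s\ge\alpha/2\quad\Longrightarrow\quad|\langle\hat Y-E^{r-1},X'\rangle|\le s^r/4\quad\text{for all }X'\in\mathcal W. \tag{11}$$

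Put $b_l=n^{1/2-l/r}s^l$. For $0\le l\le r/2$, Hölder's inequality gives $\|E^l\|_F\le b_l$, and Gaussian concentration gives $\|E^lz\|\le Kb_l$. Moreover,

$$\frac{b_jb_{l-1-j}}{\sqrt n}\le\frac{4b_l}{\alpha},\qquad b_{r/2}\,b_{r/2-1}\le2s^{r-1}.$$

We have $u_l-E^lz=\sum_{j<l}E^{l-1-j}\xi_j$. For small $\delta$, induction using (8) gives $\|u_l\|\le2Kb_l$ and

$$\|u_l-E^lz\|\le8r\delta Kb_l/\alpha .$$

Replacing each $u_l$ by $E^lz$ therefore changes $\langle\hat Y,X'\rangle$ by $O(r\delta K^2/\alpha)s^{r-1}$.

Each subspace $E^{r/2}U+E^{r/2-1}U$ has dimension at most $2k$. With $N_0=O((L+\log(1/\pi))/\theta^2)$, the sample covariance of the vectors $z$ is within $\theta$ of the identity on all these subspaces. Write $X'=\sum xx^T$, with each $x$ in some $U$. The remaining error is at most

$$\theta\sum_x\|E^{r/2}x\|\,\|E^{r/2-1}x\|\le\theta\sqrt{\operatorname{tr}(E^rX')\operatorname{tr}(E^{r-2}X')}\le4\theta s^{r-1}.$$

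Taking $\theta=\alpha/64$ and $\delta$ sufficiently small proves (11).

Now let $X^+$ maximize $\langle\hat Y,\cdot\rangle$ over $\mathcal W$. Replace $X$ by $X+\gamma(X^+-X)$, where $\gamma=\alpha^2/(256r)$. If $s\ge\alpha/2$, then (11) and $W^\circ\in\mathcal W$ give

$$\langle E^{r-1},X^+-X\rangle\ge s^r/2 .$$

The Schatten $r$-norm of $X^+-X$ is at most 4. Expanding the trace and using Hölder's inequality, we find that the new value of $s^r$ is at most

$$s^r\Big(1-\frac{r\gamma}2+\Big(\frac{4r\gamma}{s}\Big)^2\Big)\le s^r\Big(1-\frac{r\gamma}4\Big).$$

If $s<\alpha/2$, the step increases $s$ by at most $4\gamma\le\alpha/2$. Hence $s\le\alpha$ after $O(\gamma^{-1}\log(1/\alpha))=K^{O(1)}$ steps, and it stays so. □

## V. THE METHOD

The minimizer over $(m,B)$ of

$$\beta\,\mathbb Ef_\varepsilon(m+B\zeta)-\log\det B$$

satisfies $g=0$ and $W=I$. The method follows these conditions approximately while $\beta$ grows.

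It is too expensive to estimate $g$ afresh to small Euclidean error at each step. Instead, the method keeps a vector $p$, updates it with the estimated *changes* of $g$, and holds it near zero. The accumulated error $g-p$ acts as a linear perturbation of the objective, whose influence declines as $\beta$ grows. A rank-one term added to $W$ keeps this perturbation bounded in the local coordinates.

The parameters are

$$\Lambda=K^8n,\qquad \rho=K^{-4},\qquad \eta=K^{-8},\qquad \delta=K^{-21},\qquad \kappa=\frac{K^{-16}}{\sqrt n},$$

$$\beta_0=\frac{\varepsilon\rho^2}{16},\qquad \beta_{\max}=\frac{K^{14}n}{\varepsilon}.$$

The *residual* is

$$Z=(p,\,V-I),\qquad V=W+gg^T/\Lambda .$$

For a pair $Z=(p,F)$ with $F$ symmetric, define

$$|Z|=\max(\|p\|,\|F\|),\qquad \Psi(Z)=\|p\|^r+\operatorname{tr}F^r,\qquad Y(Z)=\tfrac1r\nabla\Psi(Z)=\big(\|p\|^{r-2}p,\,F^{r-1}\big).$$

The method is given in Figure 1.

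> Set $m=0$, $p=0$, $\beta=\beta_0$ and $B=bI$, where $\beta_0\varepsilon b^2\,\mathbb E\lambda^2=1$.
>
> While $\beta<\beta_{\max}$, for at most $4K^{17}\sqrt n$ iterations, with $h(x)=\beta f_\varepsilon(m+Bx)$:
>
> 1. Compute a $\delta$-accurate estimate $\hat g$ of $g$, and $\hat W$ with $\|\hat W-W^\circ\|\le\eta/2$. Put $\hat Z=(p,\,\hat W+\hat g\hat g^T/\Lambda-I)$.
> 2. Put $d=(v,D)=-\eta\,Y(\hat Z)/\|Y(\hat Z)\|$, or $d=0$ if $Y(\hat Z)=0$.
> 3. Put $\kappa'=\kappa+\langle\hat g,v\rangle/\Lambda$. Compute a $(\delta/\sqrt n)$-accurate estimate $\hat\Delta$ of $g(d)-g$.
> 4. Update $m\leftarrow m+Bv$, $\ B\leftarrow B(I+D)$, $\ \beta\leftarrow(1+\kappa')\beta$, and $p\leftarrow(I+D)\big(p+(1+\kappa')\hat\Delta+\kappa'\hat g\big)$.
>
> Return $m$.

Figure 1. Path following with average curvature information.

## VI. CONVERGENCE THEORY

We call a state *centered* if $\Psi(Z)\le(4\rho)^r$ and $\beta\le2\beta_{\max}$. In a centered state,

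$$|Z|\le4\rho,\qquad W\preceq2I,\qquad \|g\|^2\le2\Lambda,$$

so Lemmas 5 and 6 apply.

Since $W\succeq\beta\varepsilon B^TB$, we also have $\Gamma\le\sqrt{2\beta/\varepsilon}\le K^7e^L$. By integration by parts, the Lipschitz part of $h$ contributes at most

$$\Gamma\,\mathbb E[\lambda;\lambda>K]\le2\Gamma K^{1-q}$$

to $\|W-W^\circ\|$. The quadratic part contributes at most $2K^{2-q}$. Using (3) and $W^\circ\preceq K^2H$, we obtain

$$\|W-W^\circ\|\le K^{-11},\qquad H+gg^T/\Lambda\succeq\frac{I}{2K^2}. \tag{12}$$

It follows that an iteration from a centered state satisfies

$$\|\hat g-g\|\le\delta\sqrt n,\qquad |\hat Z-Z|\le2\eta,\qquad |\kappa'|\le3\eta/\sqrt\Lambda. \tag{13}$$

In what follows, primes on state variables denote values after the iteration. We write $\Delta g=g(d)-g$ and $\Delta J=J(d)-W$. The matrix $D$ is symmetric, so

$$g'=(1+\kappa')(I+D)(g+\Delta g),\qquad W'=(1+\kappa')(I+D)(W+\Delta J). \tag{14}$$

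*Lemma 7:* Every state of the method is centered.

*Proof.* Initially the quadratic part of $h$ contributes $I$ to $W$ and $0$ to $g$. The other part has Lipschitz constant $\Gamma\le\rho/4$. Hence $|Z|\le\rho$, and the state is centered.

Consider an iteration from a centered state. By (13), $\beta'\le2\beta_{\max}$. By (4), $\Delta g$ and $\Delta J$ are $\mathcal O(\eta)$. Each of the quantities

$$\|Dp\|,\quad \kappa\|\hat g\|,\quad |\kappa'|\sqrt n,\quad \eta/\sqrt\Lambda,\quad \eta^2,\quad \delta$$

is $\lesssim K^{-4}\eta$. Expanding (14) and the update of $p$ therefore gives

$$p'-p=\Delta g+gg^Tv/\Lambda+\mathcal O(K^{-4}\eta),$$

$$V'-V=\Delta J+DW+(Dgg^T+gg^TD)/\Lambda+\mathcal O(K^{-4}\eta).$$

For the second formula, note that $g'=g+Dg+\mathcal O(\eta)$.

Thus $\Delta Z=Z'-Z$ satisfies $\|\Delta Z\|\lesssim\eta$, and

$$\langle d,\Delta Z\rangle\ge\langle d,\nabla G(d)-\nabla G(0)\rangle+\frac{\langle g,v\rangle^2}\Lambda+\operatorname{tr}(D^2V)-\mathcal O(K^{-4}\eta^2).$$

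The first three terms are nonnegative, and $\operatorname{tr}(D^2V)\ge\|D\|_F^2/2$. By (4) and (12), their sum is $\gtrsim K^{-2}\|d\|^2$. Hence

$$\langle d,\Delta Z\rangle\ge K^{-3}\eta^2\qquad\text{if }d\ne0. \tag{15}$$

If $|Z|\le\rho$, then $|Z'|\le2\rho$, and $\Psi(Z')\le(n+1)(2\rho)^r\le(4\rho)^r$.

Suppose instead that $|Z|>\rho$. Then $d\ne0$ by (13). Put $s=\|Y(Z)\|^{1/(r-1)}$. This number bounds both $|Z|$ and the Schatten $(2r-2)$-norm of $V-I$. For any perturbation $\Xi$, Hölder's inequality for the matrix part and differentiation for the vector part give

$$\|Y(Z+\Xi)-Y(Z)\|\le2\big[(s+2|\Xi|)^{r-1}-s^{r-1}\big].$$

If $|\Xi|\lesssim\eta$, the right-hand side is $\lesssim(\eta/\rho)\|Y(Z)\|=K^{-4}\|Y(Z)\|$.

Apply this with $\Xi=\hat Z-Z$ and with $\Xi=t\Delta Z$, $0\le t\le1$. We obtain

$$\frac{Y(Z+t\Delta Z)}{\|Y(Z)\|}=-\frac d\eta+\mathcal O(K^{-4}).$$

By (15), the inner product of this with $\Delta Z$ is at most $-K^{-3}\eta+\mathcal O(K^{-4}\eta)<0$. So $\Psi$ decreases along the segment from $Z$ to $Z'$. □

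To measure progress, define

$$x=B^{-1}(x^\circ-m),\qquad y=\beta\big(f_\varepsilon(m)-f_\varepsilon(x^\circ)\big),\qquad S=\langle p-g,x\rangle .$$

These quantities are used only in the analysis.

*Lemma 8:* In a centered state, $S\ge-\Lambda$ and $y+\|x\|\le K^3(S+\Lambda)$.

*Proof.* Write $x=\|x\|u$ with $\|u\|=1$, and put $s=-\langle g,x\rangle$. We have $G(x,-I)=h(x)$ and $y=h(0)-h(x)\ge0$. Jensen's inequality gives $G(0)\ge h(0)$.

Suppose $\|x\|\ge1$, and let $d_0=(u/4,0)$. The tangent inequalities for $G$ at $d_0$ and at $0$ give

$$h(x)\ge h(0)+\langle g,x\rangle+\big(\|x\|-\tfrac14\big)\langle g(d_0)-g,u\rangle-\operatorname{tr}J(d_0).$$

By Lemma 1, $\langle g(d_0)-g,u\rangle\gtrsim u^THu$ and $\operatorname{tr}J(d_0)\lesssim n$. Hence, for some $A$ with $4\le A\lesssim1$,

$$y+\|x\|\,u^THu/A\le s+An. \tag{16}$$

If $\|x\|<1$, the tangent inequality at $0$ gives $y\le s+2n$, and (16) holds again.

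Put $\tau=s+2An$. By (16), $s\ge-An$, so $|s|\le\tau$. Thus

$$\|x\|\,\langle g,u\rangle^2/\Lambda\le|s|\,\|g\|/\Lambda\le\tau .$$

Together with (12) and (16), this yields $y\le\tau$ and $\|x\|\le4AK^2\tau$. Consequently $|\langle p,x\rangle|\le4\rho\|x\|\le\tau/2$, and

$$S+2An=\tau+\langle p,x\rangle\ge\tau/2\ge0 .$$

Both assertions follow, since $2An\le\Lambda$ and $10A\le K$. □

*Lemma 9:* If an iteration starts in a centered state with $S\le K\Lambda$, then

$$S'-\Lambda\log\beta'\le S-\Lambda\log\beta-\Lambda\kappa/2 .$$

*Proof.* By (14) and the update of $p$,

$$g'-p'=(I+D)(g-p+\xi),\qquad \xi=\kappa'(g-\hat g)+(1+\kappa')(\Delta g-\hat\Delta).$$

Also $x'=(I+D)^{-1}(x-v)$. Hence

$$S'=S+\langle g-p,v\rangle-\langle\xi,x\rangle+\langle\xi,v\rangle .$$

We bound the three last terms.

The vector $x$ is fixed before the samples of this iteration are drawn. Lemma 8 gives $\|x\|\le2K^{12}n$, and $|\kappa'|\le1/\sqrt n$. The accuracy of $\hat g$ and $\hat\Delta$ therefore implies

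$$|\langle\xi,x\rangle|\le3\delta\|x\|/\sqrt n\le6K^{-9}\sqrt n .$$

By (8), $|\langle\xi,v\rangle|\le3\delta\eta$. By the definition of $\kappa'$,

$$\langle g-p,v\rangle\le\Lambda(\kappa'-\kappa)+\delta\eta\sqrt n+4\rho\eta .$$

Finally, (13) gives

$$\Lambda\kappa'\le\Lambda\log(1+\kappa')+\Lambda\kappa'^2\le\Lambda\log(\beta'/\beta)+9\eta^2 .$$

The error terms add up to at most $7K^{-9}\sqrt n$. This is less than $\Lambda\kappa/2=K^{-8}\sqrt n/2$. □

We can now state the main result.

*Theorem 10:* Assume (A1)–(A3), let $0<\varepsilon\le1/2$, and put $L=k+\log(8nM/\varepsilon)$. With probability at least $2/3$, the method of Figure 1 returns a point $m$ with $f(m)\le\min f+\varepsilon$. It uses at most

$$n^{3/2}\exp\Big(O\big(\sqrt{L\log L}+k\log L\big)\Big)$$

values of $f$. The constant in the exponent is absolute.

*Proof.* We argue on the event of probability at least $1-1/K$ from Section IV. Initially $|S|\le\beta_0\|x^\circ\|\le1$. Also

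$$\log(2\beta_{\max}/\beta_0)=\log(32K^{22}n/\varepsilon^2)\le K-1 .$$

By induction, Lemmas 7 and 9 show that after $t$ iterations

$$S\le1+\Lambda(K-1)-t\Lambda\kappa/2\le K\Lambda .$$

Lemma 8 gives $S\ge-\Lambda$, so $t\le2(K+1)/\kappa<3K^{17}\sqrt n$. The method therefore stops because $\beta\ge\beta_{\max}$. At that point Lemma 8 gives

$$f_\varepsilon(m)-f_\varepsilon(x^\circ)=\frac y\beta\le\frac{2K^4\Lambda}{\beta_{\max}}=\frac{2\varepsilon}{K^2}\le\frac\varepsilon2 .$$

Hence $f(m)\le\min f+\varepsilon$. By Lemmas 5 and 6, each iteration uses $nK^{O(1)}$ values. The bound follows from (3). □

The failure probability can be reduced by repeating the method and keeping the best point.

*Corollary 11:* Assume (A2) and (A3). Suppose that $f$ is a sum of any number of convex functions, each depending on at most $k$ unknown coordinates. For fixed $k$, accuracy $\varepsilon$ is attained with probability at least $2/3$ using $n^{3/2}(n/\varepsilon)^{o(1)}$ values. If $\varepsilon\ge n^{-O(1)}$, then $n^{3/2+o(1)}$ values suffice for every $k=o(\log n/\log\log n)$.

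*Proof.* Take $M=\binom nk$. Then $L=O(k\log(n/\varepsilon))$, and Theorem 10 applies. □

## VII. DISCUSSION

We have shown that partial separability with small convex elements lowers the worst-case cost of nonsmooth derivative-free minimization at high, inverse polynomial, accuracy. This remains true when neither the elements nor their pattern can be seen. Average curvature is the right information to collect, as proposed in [6]. It is not necessary to determine its entries, however. A spectral approximation suffices, and convexity of the elements makes that approximation cheap.

The result has limitations. It concerns the number of function values only. The constants are large, the proof of Lemma 6 solves semidefinite programs with up to $M+n$ small blocks, and no numerical efficiency is claimed. The dependence on $1/\varepsilon$ is subpolynomial but not logarithmic, so the general methods of [15], [12] remain better at exponentially small accuracy. The bound is also exponential in $k$.

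Two questions remain open. We do not know whether the exponent $3/2$ is optimal, or whether it can be reduced to 1. Nor do we know whether a subquadratic bound holds when the sum is convex but its elements are not.

## REFERENCES

[1] M. A. Abramson, L. Frimannslund, and T. Steihaug. A subclass of generating set search with convergence to second-order stationary points. *Optimization Methods and Software*, 29(5):900–918, 2014.

[2] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization. *Mathematical Programming*, 134:223–257, 2012.

[3] E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, 14:2239–2286, 2013.

[4] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1), 2021.

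[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[6] L. Frimannslund and T. Steihaug. On a new method for derivative free optimization. *International Journal on Advances in Software*, 4, 2011.

[7] A. Griewank and Ph. L. Toint. On the unconstrained optimization of partially separable functions. In *Nonlinear Optimization 1981*, pages 301–312. Academic Press, 1982.

[8] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *Advances in Neural Information Processing Systems*, 2014.

[9] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[10] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

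[11] T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *Conference on Learning Theory*, 2023.

[12] Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *Conference on Learning Theory*, 2018.

[13] Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[14] C. J. Price and Ph. L. Toint. Exploiting problem structure in pattern search methods for unconstrained optimization. *Optimization Methods and Software*, 21(3):479–491, 2006.

[15] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59(1):69–74, 1996.

[16] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40:59–93, 1988.

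[17] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18(52):1–11, 2017.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
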